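# On the Quadratic Price of Partitioning Permutations Online

Claude

*Autonomous unpublished manuscript*

**Abstract**

A permutation of $\{1,\dots,n\}$, with $n$ known, is revealed from left to right, and each element must be assigned irrevocably to a monotone subsequence. Di Stefano, Krause, Lübbecke, and Zimmermann proved an $\Omega(\log n)$ lower bound on the competitive ratio. They asked for a matching algorithm and for the effect of look-ahead. We show that no matching algorithm exists, and we determine how the online cost depends on the offline optimum $z$. For every fixed $\delta>0$, a deterministic polynomial time algorithm uses $z^{2+\delta}(\log n)^{O(1)}$ subsequences, whereas no randomized algorithm guarantees $z^{2-\delta}n^{o(1)}$. The optimal competitive ratio lies between $\Omega(n^{0.106})$ and $n^{1/2+o(1)}$; its exact exponent remains open. With look-ahead $L<n$, the optimal ratio is bounded above and below by positive powers of $n/(L+1)$. All results extend to $k$-modal partitions for fixed $k$.

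**Keywords:** Online algorithm; competitive ratio; look-ahead; monotone sequence; $k$-modal sequence; cocoloring; Erdős–Szekeres theorem

**MSC (2020):** 68W27, 05A05, 05C15, 90C27

## 1 Introduction

Every sequence of $n$ distinct integers can be partitioned into at most $2\sqrt n$ monotone subsequences, by repeated use of the Erdős–Szekeres theorem [1, 7]. Computing the smallest possible number $z$ is $\mathcal{NP}$-hard [12], but $z$ can be approximated within a factor of 1.71 [8], and the problem is fixed-parameter tractable in $z$ [9].

Di Stefano, Krause, Lübbecke, and Zimmermann [6] introduced the online problem, in which a permutation of $\{1,\dots,n\}$ arrives one element at a time. They forced $\Omega(\log n)$ subsequences on inputs with $z\le 3$, and showed that two bin packing heuristics have competitive ratio $n/4$. If the range of the elements is not known in advance, a linear ratio is unavoidable [5]. For a known range, an exponential gap remained. Two of the questions that close [6] are whether the logarithmic bound can be matched and what can be gained by look-ahead. We are not aware of an earlier superlogarithmic lower bound, or of a sublinear competitive ratio for general inputs, in this model.

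**Our Contribution.** We show that working online essentially squares the optimum. The following statements concern permutations of a known range $\{1,\dots,n\}$. Our algorithms are deterministic and run in polynomial time, and our lower bounds allow randomization.

- For every fixed $\delta>0$, an online algorithm uses $z^{2+\delta}(\log n)^{O(1)}$ subsequences. No online algorithm guarantees $z^{2-\delta}n^{o(1)}$ (Corollary 12 and Theorem 5).
- The optimal competitive ratio is at least $\Omega(n^{0.106})$ and at most $n^{1/2+o(1)}$. The logarithmic bound of [6] is nevertheless tight on inputs with bounded $z$ (Theorem 4 and Corollary 12).
- A polylogarithmic ratio is possible if and only if the look-ahead is at least $n/(\log n)^{O(1)}$ (Corollary 13).
- The Erdős–Szekeres bound fails online: every algorithm can be forced to use $\Omega(n^{0.569})$ subsequences (Theorem 6).

The lower bounds rest on a connection to the *sign-preservation game*, which Qiao and Valiant [11] introduced to study calibrated forecasting. The random sequence of Section 3.1 and the estimate in Lemma 2 are taken from the oblivious strategy for that game of Dagan et al. [3]. Our part is their application to partitions. The algorithm of Section 4 is independent of this connection.

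**Motivation.** In the shunting model of [6], the elements are rail cars, their values give the order of departure, and each subsequence occupies one track. An online algorithm is a dispatcher who knows the departure schedule but not the order of arrival. Our results bound the number of tracks that this lack of information can cost.

## 2 Preliminaries

All sequences are finite and consist of distinct integers. Logarithms are binary unless a base is given, and $n\ge2$. A sequence is *$(\ell,m)$-coverable* if it can be partitioned into at most $\ell$ increasing and at most $m$ decreasing subsequences. This property is inherited by subsequences. We write $z(S)$ for the minimum size of a monotone partition of $S$, so that $z(S)\le 2\sqrt{|S|}$.

An *online algorithm* $\mathcal A$ knows $n$ and reads a permutation $S$ of $\{1,\dots,n\}$ from left to right. It appends each element to one of its subsequences, keeping that subsequence monotone, or opens a new subsequence with it. With *look-ahead* $L$, it sees the next $L$ elements when making this decision. Unless stated otherwise, $L=0$.

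The final number of subsequences is $\mathcal A(S)$. The *competitive ratio* is the maximum of $\mathbb E[\mathcal A(S)]/z(S)$ over all permutations $S$ of $\{1,\dots,n\}$, where the expectation is over the coins of $\mathcal A$. Thus the adversary is oblivious.

**Relations to $k$-Modal Partitions.** A sequence is *$k$-modal* if it has at most $k$ internal local extrema. In the *upper* and *lower* variants, the first such extremum, if there is one, must be a maximum and a minimum, respectively. Monotone sequences are feasible in all variants.

**Lemma 1** *Let $z_k(S)$ be the optimum for any of the three $k$-modal variants. Then $z_k(S)\le z(S)\le (k+1)z_k(S)$. Every online algorithm for that variant yields an online algorithm for monotone partitions with the same look-ahead and at most $k+1$ times as many subsequences.*

**Proof.** The first inequality is clear. Cut each $k$-modal subsequence into consecutive pieces, starting a new piece whenever the next element would destroy the monotonicity of the current one. This can be done online. Every piece except the last ends in an internal extremum, so there are at most $k+1$ pieces. □

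For fixed $k$, all bounds below therefore carry over with a loss of constant factors, and we treat monotone partitions only.

## 3 Lower Bounds

Call an element *falling* if the algorithm appends it to a subsequence whose last element is larger, and *rising* otherwise. In particular, an element that opens a subsequence is rising. Within one subsequence of the algorithm, the rising elements increase and the falling elements decrease. Hence

$$\mathcal A(S)\ \ge\ |C| \tag{1}$$

whenever $C$ is a decreasing subsequence of rising elements or an increasing subsequence of falling elements.

We will force such a $C$ within a short prefix of the input. The Erdős–Szekeres bound then keeps the optimum small.

### 3.1 A Random Sequence

We describe the construction of [3] in our terms, with a proof for completeness. Fix integers $0\le r\le d$ and put

$$M=\binom dr,\qquad N=\binom dr\,2^{d-r}.$$

There are $N$ words in $\{-1,0,1\}^d$ with exactly $r$ zeros. We identify them with $1,\dots,N$ in lexicographic order. A *pattern* is a word in $\{0,1\}^d$ with exactly $r$ zeros.

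For every binary word $u$ of length less than $d$, choose an independent uniform sign $\xi(u)\in\{-1,1\}$. A pattern $p$ determines a word $w(p)$ by

$$w(p)_i=p_i\cdot\xi(p_1\dots p_{i-1}),\qquad i=1,\dots,d.$$

The sequence $T(d,r)$ lists the $M$ distinct words $w(p)$ in the lexicographic order of their patterns.

Suppose an order-isomorphic copy of $T(d,r)$ is a subsequence of the input. An element of the copy is *trapped* if it is rising and all later elements of the copy are smaller, or if it is falling and all later elements of the copy are larger. The trapped rising elements form a decreasing sequence, and the trapped falling elements form an increasing one.

**Lemma 2** *Assume that, for each pattern $p$, the decision of the algorithm on $w(p)$ is a function of the words $w(p')$ with $p'\le p$ and of random data independent of the signs. Then the expected number of trapped elements is at least $M2^{-r}$.*

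**Proof.** Fix $p$, and let $U$ be the set of the $r$ words $u$ for which $u0$ is a prefix of $p$. A word $w(p')$ depends on $\xi(u)$ only if $u1$ is a prefix of $p'$. For $u\in U$ this implies $p'>p$. So the signs indexed by $U$ are independent of the decision on $w(p)$.

Now let $p'>p$, and let $i$ be the first position where the two patterns differ. Then $p_i=0$, $p'_i=1$, and $u=p_1\dots p_{i-1}$ belongs to $U$. The words $w(p)$ and $w(p')$ agree before position $i$, and at that position they have the entries $0$ and $\xi(u)$.

Thus all later elements are smaller than $w(p)$ if all signs indexed by $U$ are $-1$, and all are larger if these signs are all $1$. Whether $w(p)$ is rising or falling, it is trapped with conditional probability at least $2^{-r}$. □

**Lemma 3** *Let $(L+1)N\le n$. For every randomized online algorithm $\mathcal A$ with look-ahead $L$, there is a permutation $S$ of $\{1,\dots,n\}$ with*

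$$z(S)\le 4\sqrt M\qquad\text{and}\qquad \mathbb E[\mathcal A(S)]\ge M2^{-r-1}.$$

**Proof.** Present $T(d,r)$, and follow each of its elements by the $L$ smallest unused numbers greater than $N$. There are enough of these since $N+ML\le n$. Finally, present all remaining numbers in increasing order. Every resulting input is the union of $T(d,r)$ and two increasing sequences, so $z(S)\le2\sqrt M+2\le4\sqrt M$.

When an element of $T(d,r)$ is placed, the look-ahead shows only numbers that were fixed in advance. Hence Lemma 2 applies. By (1), the number of trapped elements is at most $2\mathcal A(S)$. The bound on $\mathbb E[\mathcal A(S)]$ therefore holds on average over the signs, and so for some choice of them. □

### 3.2 Consequences

For integers $q\ge2$ and $r\ge0$ we use the standard estimates

$$\frac{\beta_q^{\,r}}{qr+1}\le\binom{qr}{r}\le\beta_q^{\,r},\qquad\text{where }\beta_q=\frac{q^q}{(q-1)^{q-1}}. \tag{2}$$

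**Theorem 4** *Every randomized online algorithm with look-ahead $0\le L<n$ has competitive ratio $\Omega\big((n/(L+1))^{0.106}\big)$.*

**Proof.** Let $r$ be the largest integer with $(32\beta_6)^r\le n/(L+1)$, and let $d=6r$. By (2) we have $(L+1)N\le n$. Lemma 3 shows that the ratio is at least

$$\frac{\sqrt M}{8\cdot 2^r}\ \ge\ \frac{(\sqrt{\beta_6}/2)^r}{8\sqrt{6r+1}}.$$

The claim follows from $\log(\sqrt{\beta_6}/2)/\log(32\beta_6)=0.1067\ldots$ □

**Theorem 5** *For every $0<\delta<1$ there is an $\eta>0$ with the following property. For every $n$ and every randomized online algorithm $\mathcal A$, some permutation $S$ of $\{1,\dots,n\}$ satisfies*

$$\mathbb E[\mathcal A(S)]\ \ge\ \tfrac1{64}\,z(S)^{2-\delta}\,n^{\eta}.$$

**Proof.** Put $q=\lceil16^{1/\delta}\rceil$, $r=\lfloor(\log_3 n)/q\rfloor$, and $d=qr$. Then $N\le3^d\le n$. Moreover $M\ge q^r$, so $M^{\delta/2}\ge4^r$. The permutation of Lemma 3, with $L=0$, satisfies

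$$\mathbb E[\mathcal A(S)]\ \ge\ M^{1-\delta/2}\cdot M^{\delta/2}\,2^{-r-1}\ \ge\ \Big(\frac{z(S)}4\Big)^{2-\delta}2^{r-1}.$$

Finally, $2^r\ge n^\eta/2$ for $\eta=1/(q\log3)$. □

These inputs make use of only a small part of the range. Using more of it forces more subsequences than any permutation of length $n$ needs offline.

**Theorem 6** *For every $n$ and every randomized online algorithm $\mathcal A$, some permutation $S$ of $\{1,\dots,n\}$ satisfies $\mathbb E[\mathcal A(S)]=\Omega(n^{0.569})$.*

**Proof.** Let $r$ be the largest integer with $2\cdot3125^r\le n$. Put $d=5r$ and $J=16^r$, so that $N=MJ$. By (2) we have $2NJ\le n$. We may therefore reserve $J$ disjoint intervals of $2N$ numbers each, indexed from bottom to top.

The input starts with $J$ rounds. In each round we go through the intervals one by one. In each interval we present an independent copy of $T(d,r)$, using the $N$ smallest unused numbers of that interval as its range. All rounds together use only $JM=N$ numbers of an interval, so this is always possible. The remaining numbers come last.

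Lemma 2 applies to each copy, so the expected total number of trapped elements is at least $J^2M2^{-r}$. Denote by $(i,j)$ the copy in round $i$ and interval $j$. The trapped rising elements of all copies with the same value of $i+j$ form a decreasing sequence. The trapped falling elements of all copies with the same value of $i-j$ form an increasing sequence. These are fewer than $4J$ sequences. By (1) and (2), some input satisfies

$$\mathbb E[\mathcal A(S)]\ \ge\ \frac{JM}{4\cdot2^r}\ \ge\ \frac{(3125/32)^r}{4(5r+1)}.$$

The claim follows from $1-\log_5 2=0.5693\ldots$ □

## 4 Online Algorithms

We now show that the exponent 2 in Theorem 5 is best possible.

**Theorem 7** *There is an absolute constant $C$ such that, for every integer $t\ge1$, a deterministic online algorithm partitions every permutation $S$ of $\{1,\dots,n\}$ into at most*

$$z^{2+2/t}\,\big(C\log n\cdot\log(2z)\big)^t$$

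*monotone subsequences, where $z=z(S)$. The algorithm does not know $z$, and it runs in time polynomial in $n$ and $t$.*

The analysis counts pairs consisting of an increasing and a decreasing subsequence of an optimal partition that are in progress at the same time. If there are few such pairs, the input can be cut in time into simpler pieces. If there are many, we split the range of values. Each pair contributes to only one interval of each length, which limits the number of splits.

### 4.1 Procedures and Their Scheduling

A *procedure* is offered elements one at a time. It either places the element in one of its own monotone subsequences, or it *halts* for good without placing it. It *accepts* a sequence if it places all of its elements. It has *budget* $c$ if it opens at most $c$ subsequences on every input, accepted or not. Different copies of a procedure never share subsequences.

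The procedure $\mathrm{Inc}_c$ appends each element $s$ to the subsequence with the largest last element below $s$. If there is none, it opens a new subsequence, or halts if $c$ are already open. This is the classical greedy rule, which is optimal for partitions into increasing subsequences. Hence $\mathrm{Inc}_c$ has budget $c$ and accepts all $(c,0)$-coverable sequences. Its mirror image $\mathrm{Dec}_c$ accepts all $(0,c)$-coverable sequences.

The next lemma handles a concatenation of simple pieces without knowing their types or their boundaries. It gives each type an equal share of the budget, as in the universal restart schedule of Luby, Sinclair, and Zuckerman [10].

**Lemma 8** *For $i=1,\dots,\nu$, let $\mathcal F_i$ be a class of sequences closed under taking subsequences. Let $\mathcal P_i$ be a procedure with integer budget $c_i\ge1$ that accepts all members of $\mathcal F_i$. For every integer $\tau\ge1$, there is a procedure with budget $\nu\tau$ that accepts every concatenation $\sigma_1\cdots\sigma_q$ with $\sigma_j\in\mathcal F_{i_j}$ and $\sum_jc_{i_j}\le\tau$.*

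**Procedure Schedule**

*Perform rounds $x=1,\dots,\tau$. In round $x$, go through all $i$ for which $c_i$ divides $x$. For each of them, run a fresh copy of $\mathcal P_i$ from the first unplaced element until that copy halts. Halt after round $\tau$.*

**Proof.** The copies of $\mathcal P_i$ open at most $\lfloor\tau/c_i\rfloor c_i\le\tau$ subsequences, which gives the budget.

Put $x_j=c_{i_1}+\dots+c_{i_j}$. We show by induction that $\sigma_1\cdots\sigma_j$ has been placed by the end of round $x_j$. This is trivial for $j=0$. For $j\ge1$, one of the numbers $x_{j-1}+1,\dots,x_j$ is divisible by $c_{i_j}$, and a copy of $\mathcal P_{i_j}$ is started in that round. If $\sigma_j$ is not yet completely placed at that moment, this copy is first offered a suffix of $\sigma_j$. The suffix lies in $\mathcal F_{i_j}$, so the copy places all of it. □

### 4.2 Conflicts

Consider a partition of a sequence into nonempty monotone subsequences, each designated as increasing or as decreasing. The *span* of a subsequence is the interval of positions from its first to its last element. A *conflict* is a pair of an increasing and a decreasing subsequence whose spans intersect.

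**Lemma 9** *Let $\sigma$ have a partition into $\kappa$ monotone subsequences with $P$ conflicts. Then $\sigma$ is a concatenation of nonempty pieces $\sigma_j$, where $\sigma_j$ is $(\ell_j,m_j)$-coverable, each of $\ell_j$ and $m_j$ is zero or a power of two not exceeding $3\kappa$, and*

$$\sum_j\ell_jm_j\le72P,\qquad \sum_j(\ell_j+m_j)\le24(\kappa+P).$$

**Proof.** Extend every span by $1/3$ at both ends. This changes no intersections and makes the $2\kappa$ endpoints distinct and nonintegral. A span and its endpoints have the *type*, increasing or decreasing, of their subsequence. For an endpoint $e$, let $\omega(e)$ be the number of spans of the opposite type that contain $e$. Each conflict is counted at the two ends of the intersection of its spans. Hence

$$\sum_e\omega(e)=2P,\qquad\sum_e\big(1+\omega(e)\big)=2(\kappa+P). \tag{3}$$

Sweep from left to right and divide the endpoints into consecutive groups. Suppose $a$ increasing and $b$ decreasing spans are open when a group begins, that is, just after the previous group has ended. End the group as soon as it contains more than $a/2$ endpoints of increasing type or more than $b/2$ endpoints of decreasing type. Every group does end. Indeed, the right endpoints of the $a+b$ open spans are still to come, and if $a=b=0$ the very next endpoint ends the group.

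The piece of a group consists of the elements between the end of the previous group and the end of this one. A subsequence that meets the piece was either open at the beginning of the group, or was opened by an endpoint of the group other than the last. So the piece is $(\lfloor3a/2\rfloor,\lfloor3b/2\rfloor)$-coverable. Rounding nonzero entries up to powers of two gives parameters $\ell\le3a$ and $m\le3b$.

Suppose the group ends with an endpoint of increasing type; the other case is symmetric. It then contains at least $(a+1)/2$ endpoints of increasing type and at most $b/2$ of decreasing type. Consequently $\omega(e)\ge b/2$ for each of the former. Summing over the endpoints of the group gives

$$\sum_e\omega(e)\ge\frac{ab}4,\qquad\sum_e\big(1+\omega(e)\big)\ge\frac{(a+1)(b+1)}4\ge\frac{a+b}4.$$

By (3), the sum of $ab$ over all groups is at most $8P$, and the sum of $a+b$ is at most $8(\kappa+P)$. The lemma follows after discarding empty pieces. □

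**Lemma 10** *Let $A$ be an increasing and $B$ a decreasing subsequence of a sequence. In any family of disjoint intervals of values, there is at most one interval $I$ for which $A\cap I$ and $B\cap I$ are nonempty and have intersecting spans.*

**Proof.** Suppose that $I$ and $I'$ both have this property, with $I$ below $I'$. Let $x$ be a position common to the two spans for $I$, and let $x'$ be such a position for $I'$. All of $A\cap I$ precedes $A\cap I'$, so $x<x'$. All of $B\cap I'$ precedes $B\cap I$, so $x'<x$. This is a contradiction. □

### 4.3 The Recursion

Put $H=\lceil\log n\rceil$. The *dyadic intervals* are those obtained from $\{1,\dots,2^H\}$ by repeated halving. Those with more than one element form $H$ families of disjoint intervals, one for each length.

For a power of two $X\ge1$, let $\mathcal C_X$ be the class of sequences over $\{1,\dots,2^H\}$ that are $(\ell,m)$-coverable for some $\ell,m\ge1$ with $\ell m\le X$. This class is closed under taking subsequences.

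**Lemma 11** *Let $g\ge2$ and $X_0\ge1$ be powers of two. Put $\nu=3(\log X_0+3)$ and $\Lambda=7250H\nu$. For every integer $t\ge0$ and every power of two $X\le X_0$ with $X<g^t$, there is a procedure $\mathrm{Split}(X,t)$ with budget $g\Lambda^tX$ that accepts all members of $\mathcal C_X$.*

**Proof.** We use induction on $t$. For $t=0$ there is no admissible $X$. For $t\ge1$, apply Lemma 8 with $\tau=50\Lambda^{t-1}X$ to the following procedures:

- $\mathrm{Split}(Y,t-1)$ for all powers of two $1\le Y\le X/g$, with budgets $g\Lambda^{t-1}Y$;
- $\mathrm{Inc}_c$ and $\mathrm{Dec}_c$ for all powers of two $c\le6X$, with budgets $c$.

The procedures of the first kind exist by induction, since $Y<g^{t-1}$. The list has at most $\nu$ entries, so the resulting procedure $\mathcal R$ has budget $\nu\tau$.

**Claim.** *$\mathcal R$ accepts every sequence over $\{1,\dots,2^H\}$ that has a partition into at most $2X$ monotone subsequences with at most $X/(72g)$ conflicts.*

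Cut such a sequence according to Lemma 9. A piece with $\ell_j,m_j\ge1$ belongs to $\mathcal C_{Y_j}$, where $Y_j=\ell_jm_j$ is a power of two. We have $\sum_jY_j\le X/g$. So the procedures for these pieces are on the list, and their budgets add up to at most $\Lambda^{t-1}X$.

Every other piece is $(c,0)$-coverable or $(0,c)$-coverable, where $c=\ell_j+m_j\le6X$ is a power of two. These budgets add up to at most

$$24\Big(2X+\frac X{72g}\Big)\le49X.$$

The total is at most $\tau$, and Lemma 8 proves the claim.

**Procedure Split$(X,t)$**

*Maintain a partition of $\{1,\dots,2^H\}$ into active dyadic intervals, each with its own copy of $\mathcal R$. Initially only the whole range is active.*

*Offer each arriving element to the copy of the active interval containing it. If that copy halts, replace the interval by its two halves, give each half a fresh copy of $\mathcal R$, and offer the element again. Halt rather than perform more than $72gH$ such splits.*

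By the claim, a fresh copy of $\mathcal R$ places the first element offered to it. In particular, an interval with one element never has to be split. At most $1+2\cdot72gH\le145gH$ copies of $\mathcal R$ are created. On any input, the number of subsequences is therefore at most

$$145gH\cdot\nu\cdot50\Lambda^{t-1}X=g\Lambda^tX.$$

It remains to show that every $\sigma\in\mathcal C_X$ is accepted. Fix a partition of $\sigma$ into at most $\ell$ increasing and at most $m$ decreasing subsequences, where $\ell,m\ge1$ and $\ell m\le X$. It has at most $2X$ members.

Suppose the copy belonging to an interval $I$ halts. Restrict the partition to the elements offered to that copy, including the one it failed to place. By the claim, the restricted partition has more than $X/(72g)$ conflicts. Deleting elements only shrinks spans. So there are more than $X/(72g)$ pairs $(A,B)$ of an increasing and a decreasing member of the fixed partition for which $A\cap I$ and $B\cap I$ have intersecting spans.

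There are at most $X$ pairs $(A,B)$ in all. By Lemma 10, each is counted for at most $H$ dyadic intervals with more than one element. Since no interval becomes active twice, fewer than $72gH$ copies halt. The limit on the number of splits is never exceeded, and $\sigma$ is accepted. □

**Proof of Theorem 7.** For a power of two $X$, apply Lemma 11 with $X_0=X$ and with $g$ the least power of two such that $g^t>X$. Then $2\le g\le2X^{1/t}$. We obtain a procedure that accepts $\mathcal C_X$ and has budget at most

$$2X^{1+1/t}\big(C'\log n\cdot\log(2X)\big)^t \tag{4}$$

for an absolute constant $C'$.

Run these procedures for $X=1,2,4,\dots$, starting each one at the element on which its predecessor halted. Every suffix of $S$ is $(z,z)$-coverable. So no procedure with $X\ge z^2$ halts, and only values $X<2z^2$ are used. The bound (4) at least doubles when $X$ does. The total is thus at most twice the value of (4) at $X=2z^2$, which gives the asserted bound for a suitable $C$.

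For the running time, create a copy of a procedure only when an element is offered to it. Every such copy places its first element, so there are $O(n)$ copies on each of the $O(t)$ levels of nesting. Every completed round of Schedule runs $\mathrm{Inc}_1$ and hence places an element. All counters have polynomial length, and no test for coverability is ever performed. The running time is therefore polynomial in $n$ and $t$. □

**Corollary 12** *For permutations of $\{1,\dots,n\}$, there are deterministic polynomial time online algorithms that achieve, respectively,*

1. *$O\big(z^{2+\delta}(\log n)^{\lfloor2/\delta\rfloor+1}\big)$ subsequences, for any fixed $\delta>0$;*
2. *$O(\log n)$ subsequences on inputs with $z=O(1)$;*
3. *competitive ratio $\sqrt n\cdot2^{O(\sqrt{\log n\log\log n})}=n^{1/2+o(1)}$.*

**Proof.** For the first part take $t=\lfloor2/\delta\rfloor+1$, so that $z^{2/t}\log^t(2z)=O(z^\delta)$. For the second take $t=1$.

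For the third, let $n\ge4$ and take $t=\lceil\sqrt{\log n/\log\log n}\,\rceil$. Since $z\le n$, the algorithm opens at most $z^2F$ subsequences, where $F=2^{O(\sqrt{\log n\log\log n})}$. It also opens at most $n$. Its ratio is at most $\min\{zF,\,n/z\}\le\sqrt{nF}$. □

### 4.4 Look-Ahead

**Corollary 13** *With look-ahead $0\le L<n$, the optimal competitive ratio, deterministic or randomized, lies between $\Omega\big((n/(L+1))^{0.106}\big)$ and $O\big(n/(L+1)\big)$. In particular, it is bounded if and only if $L=\Omega(n)$, and polylogarithmic if and only if $L\ge n/(\log n)^{O(1)}$.*

**Proof.** The lower bound is Theorem 4. For the upper bound, divide the input into $\lceil n/(L+1)\rceil$ blocks of at most $L+1$ consecutive elements. A block is completely visible when its first element has to be placed. Partition each block separately with the polynomial time 1.71-approximation of [8]. Each block costs at most $1.71\,z(S)$ subsequences. □

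## 5 Conclusions

For permutations of a known range, 2 is the threshold exponent of the optimum in an online guarantee, when factors subpolynomial in $n$ are disregarded. The competitive ratio is polynomial in $n$, and it stays polynomial with look-ahead $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. By Lemma 1, the same holds for unimodal partitions and for $k$-modal partitions with any fixed $k$.

The following questions remain open.

- What is the exact exponent of the competitive ratio? We only confine it to the interval $[0.106,\,1/2]$. Recent work on sign preservation [2, 4] may help, although bounds for the labeling player of that game do not directly give partitioning algorithms.
- Can an online algorithm guarantee $O(z^2\log n)$ subsequences? The recursion in Lemma 11 loses a factor of $\Lambda$ on each level.
- How many subsequences are needed online for the worst permutation of length $n$? Theorem 6 shows that the answer exceeds the offline bound $2\sqrt n$ by a polynomial factor.
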